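# The maximum likelihood estimator in the threshold INGARCH model can converge with a random exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Douc, Roueff and Sim introduced the threshold INGARCH model and proved that its maximum likelihood estimator (MLE) approaches the equivalence class of the true parameter. This paper determines that class, the speed of the approach, and the part of the class which is approached. Either the class is a point, and the MLE is asymptotically normal at interior parameters, or the observations are i.i.d. In the second case the MLE has no rate of convergence: its distance to the class is of exact order $(\ln\ln n/n)^{\kappa_n}$, where $\kappa_n$ has a continuous limit distribution. We compute the limit law of the unidentified feedback coefficient and show that it can depend on the initial value used in the likelihood. The log-likelihood ratio grows like $\ln\ln n$, and the MLE almost surely fails to converge.

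## 1 Introduction

Observation-driven models are a standard tool for time series of counts, and their likelihood theory is well developed, see [13, 8, 9]. The following member of this class was introduced by Douc, Roueff and Sim [9, Example 3].

**Example 1** (Threshold INGARCH model). With $\theta=(\omega,a,b,\tau)\in(0,\infty)^4$ and $a<1$, let

$$X_{k+1}=\omega+aX_k+bY_k,\qquad Y_{k+1}\mid X_{0:k+1},Y_{0:k}\sim\mathcal P(X_{k+1}\wedge\tau),\tag{1}$$

where $\mathcal P(m)$ is the Poisson distribution with mean $m$. Only the $Y_k$ are observed.

It is shown in [9] that the distance from the MLE to a set $\Theta_\star$ tends to zero. By [10], this set consists of the parameters which give the true law to the observations, so that the MLE is consistent in the sense of [23, 18]. The set $\Theta_\star$ is not computed in [9], where Remark 3 singles out (1) as a difficult case. Nor is (1) among the examples of the later identifiability theory [11]. In the threshold Poisson models of [21, 25], the threshold acts on an observed count, not on the hidden variable.

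We ask a question that consistency of this kind leaves open: *which part of $\Theta_\star$ does the MLE approach, and how fast?*

When the threshold is not always active, $\Theta_\star$ is a point and the rate is $\sqrt n$, as in continuous threshold autoregressions [6]. Our main result concerns the *saturated* case, where the threshold is always active. The observations are then i.i.d. and $\Theta_\star$ is three-dimensional. We show that the estimator $\hat a_n$ of $a$ has a limit density, which we compute, and that the distance from the MLE to $\Theta_\star$ has the exact order

$$\Big(\frac{\ln\ln n}{n}\Big)^{\kappa(\hat a_n)},\qquad \kappa(a)=\frac{\ln(1/a)}{\tau_\star+2\ln(1/a)}.$$

The general theory of non-identifiable models [7, 2, 19, 3], recently extended in [12], treats situations where the normalized scores converge to a tight Gaussian process. The likelihood ratio is then bounded in probability, which fails here. Divergent likelihood ratios are known for ARMA models [16, 24], mixtures [17, 20], hidden Markov models [15] and neural networks [14]. In several of these works they are reduced to the maximum of a Gaussian process over a growing interval, and we use that idea too. The new object is the maximizer. We know of no published example, with i.i.d. observations and a compact parameter set, in which the polynomial order of convergence of the MLE has a continuous limit distribution.

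Section 2 fixes the notation. The results are stated in Section 3 and illustrated in Section 4. Section 5 contains the proofs of the two theorems.

## 2 Definitions and notation

The following assumption is always in force.

**(A-1)** $\Theta=[\underline\omega,\bar\omega]\times[\underline a,\bar a]\times[\underline b,\bar b]\times[\underline\tau,\bar\tau]\subset(0,\infty)^4$ has non-empty interior, and $\bar a<1$.

Let $\Delta$ be the Euclidean distance and $\mathcal P(m;y)=e^{-m}m^y/y!$. Fix an initial value $x>0$, and set $X^\theta_1=x$ and $X^\theta_{k+1}=\omega+aX_k^\theta+bY_k$. The conditional log-likelihood is

$$\ell_n(\theta)=\sum_{k=1}^n\ln\mathcal P(X_k^\theta\wedge\tau;Y_k).$$

The MLE $\hat\theta_{x,n}=(\hat\omega_n,\hat a_n,\hat b_n,\hat\tau_n)$ is any $\sigma(Y_{1:n})$-measurable maximizer of $\ell_n$ over $\Theta$. The log-likelihood ratio against the i.i.d. Poisson model is

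$$\Lambda_n=\max_{\theta\in\Theta}\ell_n(\theta)-\sup_{m>0}\sum_{k=1}^n\ln\mathcal P(m;Y_k).$$

For a sequence $\mathbf y=(y_j)_{j\ge0}$, put

$$Z_a(\mathbf y)=\sum_{j\ge0}a^jy_j,\qquad d(\theta)=\tau-\frac{\omega}{1-a},\qquad m^\theta(\mathbf y)=\tau-\big(d(\theta)-bZ_a(\mathbf y)\big)^+.$$

We write $\mathbf Y_k=(Y_{k-j})_{j\ge0}$ and $m_k^\theta=m^\theta(\mathbf Y_{k-1})$.

We use the following facts from [9, Theorems 3 and 8]. For each $\theta_\star\in\Theta$, the model has a unique stationary distribution, which is ergodic. We denote it by $\mathbb P$. Under $\mathbb P$, the conditional law of $Y_k$ given $\mathbf Y_{k-1}$ is $\mathcal P(m_k^{\theta_\star})$, so that $Y_k$ has all moments. Moreover $\Delta(\hat\theta_{x,n},\Theta_\star)\to0$ a.s., where $\Theta_\star$ is the set of maximizers of $\theta\mapsto\mathbb E\ln\mathcal P(m_1^\theta;Y_1)$. By positivity of the Kullback–Leibler divergence,

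$$\Theta_\star=\{\theta\in\Theta: m_1^\theta=m_1^{\theta_\star}\ \ \mathbb P\text{-a.s.}\}.\tag{2}$$

Convergence in distribution is denoted by $\Rightarrow$, and "w.h.p." means "with probability tending to one".

## 3 Main results

### 3.1 Preliminaries

The sign of $d(\theta_\star)$ separates two regimes.

**Theorem 1.** *Assume (A-1).*

*(i) If $d(\theta_\star)\le0$, the $Y_k$ are i.i.d. with law $\mathcal P(\tau_\star)$, and $\Theta_\star=\{\theta\in\Theta:\tau=\tau_\star,\ d(\theta)\le0\}$.*

*(ii) If $d(\theta_\star)>0$, then $\Theta_\star=\{\theta_\star\}$. If moreover $\theta_\star$ is interior to $\Theta$, then $\theta\mapsto m_1^\theta$ is a.s. differentiable at $\theta_\star$, the matrix $\mathcal I=\mathbb E[\nabla m_1^{\theta_\star}(\nabla m_1^{\theta_\star})^T/m_1^{\theta_\star}]$ is invertible, and $\sqrt n(\hat\theta_{x,n}-\theta_\star)\Rightarrow\mathcal N(0,\mathcal I^{-1})$.*

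The proof is in Section 5.1.

### 3.2 Convergence of the MLE in the saturated case

We now consider case (i).

**(A-2)** $d(\theta_\star)\le0$, and $\lambda:=\tau_\star$ satisfies $\underline\tau<\lambda<\bar\tau$, $\ \underline\omega<\lambda(1-\bar a)$ and $\lambda(1-\underline a)<\bar\omega$.

The conditions on $\lambda$ ensure that the constraints on $\omega$ and $\tau$ are inactive on the face $\{d=0\}$ of $\Theta_\star$.

The limit has a deterministic ingredient and a random one. For the first, let $M_j(a,v)=\mathbb E[(v-Z_a(\mathbf Y_0))^j\mathbf 1\{Z_a(\mathbf Y_0)<v\}]$ and

$$\mathcal L(a)=\int_a^1\frac{\sqrt{M_0M_2-M_1^2}}{M_2}(a,v)\,\mathrm dv,\qquad w(a)=\frac{\mathcal L(a)}{\pi a(\lambda-2\ln a)^2},\qquad\kappa(a)=\frac{-\ln a}{\lambda-2\ln a}.$$

By Lemma 5 below, $w$ is continuous and positive.

The second ingredient records the effect of the initial value. Set

$$\lambda_k(a,b)=\lambda-a^{k-1}\Big(\lambda-x-b\sum_{i=1}^{k-1}a^{-i}Y_i\Big)^+,\qquad R_x(a,b)=\sum_{k\ge1}\ln\frac{\mathcal P(\lambda_k(a,b);Y_k)}{\mathcal P(\lambda;Y_k)}.$$

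The terms with $\underline b\sum_{i<k}Y_i\ge\lambda$ vanish. Hence $R_x$ is a.s. a Lipschitz function determined by finitely many observations. It is zero if $x\ge\lambda$. Finally, let

$$\bar R_x(a)=\max_{\underline b\le b\le\bar b}R_x(a,b),\qquad K_x=\int_{\underline a}^{\bar a}w(a)e^{\bar R_x(a)}\,\mathrm da.$$

**Theorem 2.** *Assume (A-1) and (A-2), and write $Y=(Y_k)_{k\ge1}$.*

*(i) We have $(Y,\hat a_n,\Lambda_n-\ln\ln n)\Rightarrow(Y,A,\Gamma)$ for the product topology. Given $Y$, the variables $A$ and $\Gamma$ are independent, $A$ has density $K_x^{-1}we^{\bar R_x}$ on $[\underline a,\bar a]$, and $\mathbb P(\Gamma\le z\mid Y)=\exp(-K_xe^{-z})$.*

*(ii) We have $\hat\tau_n=n^{-1}\sum_{k=1}^nY_k+o_P(n^{-1/2})$. There are constants $0<c<C$ such that, w.h.p.,*

$$c\Big(\frac{\ln\ln n}{n}\Big)^{\kappa(\hat a_n)}\le\Delta(\hat\theta_{x,n},\Theta_\star)\le C\Big(\frac{\ln\ln n}{n}\Big)^{\kappa(\hat a_n)},$$

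*and the same bounds hold for $d(\hat\theta_{x,n})$.*

*(iii) If $x\ge\lambda-\underline b/\bar a$, then, jointly with (i),*

$$\hat\theta_{x,n}\Rightarrow\big(\lambda(1-A),\,A,\,B,\,\lambda\big),$$

*where $B$ is uniform on the two points $\{\underline b,\bar b\}$ and independent of $(Y,A,\Gamma)$.*

The proof occupies Sections 5.2–5.5. In case (iii), the limit law is carried by two edges of the three-dimensional set $\Theta_\star$. For smaller $x$ we do not identify a limit for $\hat b_n$.

**Corollary 3.** *Assume (A-1) and (A-2).*

*(i) We have $-\ln\Delta(\hat\theta_{x,n},\Theta_\star)/\ln n\Rightarrow\kappa(A)$. For every deterministic sequence $r_n>0$ and every $K>1$,*
$$\mathbb P\big(K^{-1}\le r_n\Delta(\hat\theta_{x,n},\Theta_\star)\le K\big)\to0.$$

*(ii) Almost surely, every point of $[\underline a,\bar a]$ is a cluster point of $(\hat a_n)$.*

*Proof.* The first claim follows from Theorem 2. Since $\kappa$ is strictly monotone, $\kappa(A)$ has a continuous distribution function. The distribution functions therefore converge uniformly, which gives the second claim.

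For (ii), let $O\subset[\underline a,\bar a]$ be a non-empty open interval. Then $\mathbb P(F\cap\{\hat a_n\in O\})\to\mathbb E[\mathbf 1_F\,\mathbb P(A\in O\mid Y)]$ for cylinder events $F$, and hence, by approximation, for all $F\in\sigma(Y)$. Take $F=\{\hat a_n\notin O\text{ for all }n\ge n_0\}$. As $\mathbb P(A\in O\mid Y)>0$ a.s., we get $\mathbb P(F)=0$. Now let $n_0$ and $O$ range over countable families. ∎

**Remark 1.** The mechanism is the following. If $d(\theta)=ba^t$, the fitted intensity falls below $\tau$ only after a run of about $t$ zeros. This has probability about $e^{-\lambda t}$, and the fall is of order $a^t$. Such a parameter can profit from the noise when $na^{2t}e^{-\lambda t}\approx1$, that is, when $t\approx\ln n/(\lambda-2\ln a)$. Thus each value of $a$ examines its own run length. The MLE selects the best of an order of $\ln n$ nearly independent run lengths, and this choice sets its exponent. The large parameter in the resulting extreme value problem is $\sqrt{\ln\ln n}$, so the limits should not be expected to be accurate in small samples.

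## 4 Examples

**Example 2** (Large initial value). Let $x\ge\bar\tau$, so that $R_x=0$. Then $A$ has density proportional to $w$, and $\Lambda_n-\ln\ln n$ has a Gumbel limit with location $\ln\int_{\underline a}^{\bar a}w$. Any criterion with a bounded penalty, such as AIC, therefore rejects the true i.i.d. model w.h.p. If $\lambda=2$ and $[\underline a,\bar a]=[e^{-3},e^{-1/9}]\approx[0.05,0.89]$, the limiting exponent $\kappa(A)$ has a positive density on $[1/20,3/8]$.

**Example 3** (The initial value is not forgotten). Let $\lambda-\underline b/\bar a\le x<\lambda$, and let $T$ be the first $k\ge1$ with $Y_k>0$. Then $\lambda_k=\lambda-a^{k-1}(\lambda-x)$ for $k\le T$, and $\lambda_k=\lambda$ afterwards. So $R_x$ does not depend on $b$, and the density of $A$ given $Y$ is proportional to

$$w(a)\Big(1-a^{T-1}\frac{\lambda-x}{\lambda}\Big)^{Y_T}\exp\Big((\lambda-x)\frac{1-a^T}{1-a}\Big).$$

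The recursion forgets $x$ geometrically fast. Yet, as soon as $Y_1=0$, the conditional limit law of the MLE depends on $x$ and on the first non-zero count.

## 5 Postponed proofs

The letters $c,C$ denote positive constants which may change from line to line. Fix $\beta\in(\bar a,1)$ and put $|\mathbf y|=\sum_j\beta^j|y_j|$. The linear forms $Z_a$, $\partial_aZ_a$ and $\partial_a^2Z_a$ are bounded for this norm, uniformly in $a\in[\underline a,\bar a]$.

### 5.1 Proof of Theorem 1

Let $\bar\ell_n(\theta)=\sum_{k=1}^n\ln\mathcal P(m_k^\theta;Y_k)$.

**Lemma 4.** *(i) There is a random continuous function $\mathcal R$ on $\Theta$ such that $\mathbb E\sup_\Theta|\ell_n-\bar\ell_n-\mathcal R|\le C\bar a^n$. It is a.s. $\frac12$-Hölder in $(\omega,\tau)$, uniformly in $(a,b)$. Under (A-2), $\mathcal R(\lambda(1-a),a,b,\lambda)=R_x(a,b)$.*

*(ii) If $F(\mathbf Y_0)=0$ a.s., then $F$ vanishes at every finitely supported sequence of non-negative integers at which it is continuous for $|\cdot|$.*

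*Proof.* All intensities lie in a fixed compact subset of $(0,\infty)$. Hence the $k$-th term of $\ell_n-\bar\ell_n$ is continuous, is bounded by $C\bar a^k(1+Y_k)(1+|\mathbf Y_0|)$, and is $C(1+Y_k)$-Lipschitz in $(\omega,\tau)$. Let $\mathcal R$ be the sum of the series. The Hölder property follows from $s\wedge t\le\sqrt{st}$. At $\theta=(\lambda(1-a),a,b,\lambda)$ we have $m_k^\theta=\lambda$ and $X^\theta_k\wedge\lambda=\lambda_k(a,b)$. This proves (i).

For (ii), let $\mathbf y$ be finitely supported, and choose $K$ with $\mathbb P(|\mathbf Y_0|\le K)>0$. Given $\mathbf Y_{-N}$, the next $N$ observations take any prescribed values with positive probability. So $\mathbb P(|\mathbf Y_0-\mathbf y|\le\beta^NK)>0$ for all large $N$. ∎

Write $\mathbf 0$ for the null sequence and $\boldsymbol\delta_j$ for the sequence with a single 1, at index $j$.

**Step 1. Equivalence classes.** By (2) and Lemma 4(ii), if $\theta\in\Theta_\star$, then $m^\theta$ and $m^{\theta_\star}$ agree on finitely supported sequences. Now

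$$m^\theta(N\boldsymbol\delta_0)=\tau\ \text{ for large }N,\qquad m^\theta(\mathbf 0)=\tau-d(\theta)^+,\qquad m^\theta(\boldsymbol\delta_j)=\tau-(d(\theta)-ba^j)^+.$$

These values determine $\tau$ and $d^+$. If $d>0$, they also determine $ba^j$ for large $j$, and hence $\theta$. The converse inclusions are obvious.

**Step 2. The information matrix.** In this step $\theta=\theta_\star$. The stationary variable $X_1=\omega/(1-a)+bZ_a(\mathbf Y_0)$ has no atom. Indeed, suppose that $z$ is an atom of maximal mass $p$, and set $z_y=(z-\omega-by)/a$. By stationarity,

$$p\le p\sum_{y:\,z_y>0}\mathcal P(z_y\wedge\tau;y).$$

Let $N(\cdot)$ be a unit Poisson process. The finitely many events $\{N(z_y\wedge\tau)=y\}$ are disjoint, because $z_y$ decreases with $y$. None of them occurs if $N$ is large at the smallest of these times. So the sum is less than one, a contradiction.

Thus $\theta\mapsto m_1^\theta$ is a.s. smooth near $\theta_\star$. In the coordinates $(\omega/(1-a),a,b,\tau)$, its gradient is $(0,0,0,1)$ on $\{bZ_a>d\}$ and $(1,b\,\partial_aZ_a,Z_a,0)$ on $\{bZ_a<d\}$. Suppose that a vector $v$ is a.s. orthogonal to this gradient. Lemma 4(ii), at $N\boldsymbol\delta_0$, $\mathbf 0$ and $\boldsymbol\delta_j$, gives $v_4=0$, $v_1=0$, and $v_2bj+v_3a=0$ for all large $j$. Hence $v=0$, and $\mathcal I$ is invertible.

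**Step 3. Local expansion.** Let $\eta_n\to0$, with $\eta_n\ge n^{-1/2}$, be such that $\Delta(\hat\theta_{x,n},\theta_\star)\le\eta_n$ w.h.p. and $\sqrt n\,\eta_n\to\infty$. Write $m_k=m_k^{\theta_\star}$ and $\mathrm{kl}(m,m')=m\ln(m/m')-m+m'$. Then

$$\bar\ell_n(\theta_\star+v)-\bar\ell_n(\theta_\star)=\sum_{k=1}^n(Y_k-m_k)\ln\frac{m_k^{\theta_\star+v}}{m_k}-\sum_{k=1}^n\mathrm{kl}(m_k,m_k^{\theta_\star+v}).$$

The map $\theta\mapsto m_k^\theta$ is $C(1+|\mathbf Y_{k-1}|)$-Lipschitz. By Step 2, dominated convergence and the ergodic theorem, the second sum is $\frac n2v^T\mathcal Iv+o_P(n|v|^2)$, uniformly in $|v|\le\eta_n$.

Write the first sum as $\sqrt n\,(v^TS_n+F_n(v))$, with $S_n=n^{-1/2}\sum_k(Y_k-m_k)\nabla\ln m_k^{\theta_\star}$. The martingale central limit theorem gives $S_n\Rightarrow\mathcal N(0,\mathcal I)$. The function $F_n$ is Lipschitz, $F_n(0)=0$, and, for almost every $v$,

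$$\nabla F_n(v)=n^{-1/2}\sum_k(Y_k-m_k)\big(\nabla\ln m_k^{\theta_\star+v}-\nabla\ln m_k^{\theta_\star}\big).$$

By Burkholder's inequality and dominated convergence, its $L^6$ norm is at most $\epsilon(\eta)$ for $|v|\le\eta$, where $\epsilon(\eta)\downarrow0$ as $\eta\downarrow0$. Morrey's inequality on balls of $\mathbb R^4$ then yields $\mathbb E\sup_{|v|\le\eta}|F_n(v)|\le C\eta\,\epsilon(\eta)$. Summing over the radii $\eta=2^j/\sqrt n$, we obtain

$$\mathbb E\sup_{|v|\le\eta_n}\frac{\sqrt n\,|F_n(v)|}{1+n|v|^2}\le C\epsilon(2\eta_n)\to0.$$

With Lemma 4(i), uniformly in $|h|\le\sqrt n\,\eta_n$,

$$\ell_n(\theta_\star+h/\sqrt n)-\ell_n(\theta_\star)=h^TS_n-\tfrac12h^T\mathcal Ih+o_P(1+|h|^2).$$

Comparison with $h=0$ shows that $\sqrt n(\hat\theta_{x,n}-\theta_\star)$ is tight. Comparison with $h=\mathcal I^{-1}S_n$ then shows that it equals $\mathcal I^{-1}S_n+o_P(1)$. ∎

### 5.2 The normalized scores

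From now on (A-2) holds. Let $\mathsf H$ be the $L^2$ space of the law of $\mathbf Y_0$, with norm $\|\cdot\|$. We use the coordinate $\alpha=\ln(1/a)$, which ranges over a compact interval $\mathsf A\subset(0,\infty)$. For $p=(\alpha,t)\in\mathsf A\times\mathbb R_+$, set

$$V_p(\mathbf y)=\sum_{j\ge0}e^{-\alpha(j-t)}y_j,\qquad h_p=(1-V_p)^+,\qquad f_p=h_p/\|h_p\|.$$

Here $\|h_p\|>0$ by Lemma 4(ii). If $d(\theta)=be^{-\alpha t}$, then $m^\theta=\tau-d(\theta)h_p$. Let $\nu(\mathbf y)=\min\{j:y_j>0\}$, so that $\mathbb P(\nu(\mathbf Y_0)>t)\le e^{-\lambda t}$.

**Lemma 5.** *There is $\gamma\in(0,1]$ such that the following assertions hold on $\mathsf A\times\mathbb R_+$.*

*(i) $\|h_p\|=e^{-\lambda t/2}\sigma(p)$, where $\sigma$ is positive, $C^1$, and 1-periodic in $t$.*

*(ii) The map $p\mapsto f_p\in\mathsf H$ is $C^1$, with a bounded and $\gamma$-Hölder derivative.*

*(iii) The Gram matrix of $(\partial_\alpha f_p,\partial_tf_p)$ has eigenvalues at least $c$. The function $t\mapsto\|\partial_tf_p\|$ is 1-periodic, with mean $\mathcal L(e^{-\alpha})$.*

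*(iv) $f_p=0$ on $\{\nu\le t\}$, and $\|f_p\mathbf 1\{\nu>t+v\}\|\le Ce^{-\lambda v/2}$ for $v\ge0$.*

*(v) $\|f_{\alpha,t}-f_{\alpha,s}\|\ge c\,(1\wedge|t-s|)$.*

*Proof.* We first show that, for some $\gamma_0\in(0,1]$, all intervals $I$ and all $a\in[\underline a,\bar a]$,

$$\mathbb P(Z_a(\mathbf Y_0)\in I)\le C|I|^{\gamma_0}.\tag{3}$$

The law $\mathcal P(\lambda)$ is a mixture giving some weight $p_0>0$ to a fair coin on $\{0,1\}$. Choose $N$ with $\bar a^N\le1/3$. Condition on which of the coordinates $0,N,\dots,(k-1)N$ are coins, say $k'$ of them, and on all coordinates other than these coins. Then $Z_a$ is uniform on $2^{k'}$ points, at mutual distances at least $\underline a^{kN}/2$. A shorter interval thus has probability at most $\mathbb E\,2^{-k'}=(1-p_0/2)^k$. This gives (3).

The operator $U\varphi(\mathbf y)=e^{\lambda/2}\mathbf 1\{y_0=0\}\varphi(y_1,y_2,\dots)$ is a linear isometry of $\mathsf H$, and

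$$h_{\alpha,t+1}=e^{-\lambda/2}Uh_{\alpha,t},\qquad f_{\alpha,t+1}=Uf_{\alpha,t}.\tag{4}$$

This gives the periodicity claims and reduces (i)–(iii) to $t\le2$. There, $V_p$ and its first two derivatives are bounded by $C|\mathbf y|$.

Along any segment, $p\mapsto h_p(\mathbf y)$ is absolutely continuous, with derivative given by $-\mathbf 1\{V_p<1\}\nabla V_p$. If $|p-p'|=\delta$, the indicators at $p$ and $p'$ differ only if $|V_p-1|\le\sqrt\delta$ or $C|\mathbf y|\ge\delta^{-1/2}$. By (3), this event has probability $O(\delta^{\gamma_0/2})$. By the Cauchy–Schwarz inequality, the derivative is therefore Hölder continuous in $\mathsf H$. This proves (i) and (ii).

If the Gram matrix were singular at $p$, we would have $c_0h_p+c_1\partial_th_p+c_2\partial_\alpha h_p=0$ with $(c_1,c_2)\ne0$. Lemma 4(ii) gives $c_0=0$ at $\mathbf 0$, and then $c_1\alpha=c_2(j-t)$ at $\boldsymbol\delta_j$ for all $j>t$. This is impossible, and compactness yields a uniform bound. Next, with $v=e^{-\alpha t}$, the function $f_p$ is the normalization of $(v-Z_a)^+$. So $\|\partial_vf_p\|^2=(M_0M_2-M_1^2)/M_2^2$, which completes (iii).

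Assertion (iv) holds because $V_p\ge1$ on $\{\nu\le t\}$ and $0\le f_p\le Ce^{\lambda t/2}$.

Assertion (v) follows from (ii) and (iii) for small $|t-s|$, and from (iv) for large $|t-s|$. By (4) and compactness, it remains to check that $f_{\alpha,s}\ne f_{\alpha,t}$ for $s<t$. Otherwise $1-e^{\alpha(t-s)}V_{\alpha,s}$ would be a fixed multiple of $1-V_{\alpha,s}$ on $\{V_{\alpha,t}<1\}$. Then $V_{\alpha,s}$ would have an atom, contrary to (3). ∎

Let $W$ be an isonormal Gaussian process on $\mathsf H$, and put $G(p)=W(f_p)$. By Lemma 5(ii) and Kolmogorov's criterion, $G$ has a $C^1$ version whose gradient $W(\nabla f_p)$ is locally $\gamma/2$-Hölder. Let $\Xi_j$ be the $C^{1,\gamma/2}$ norm of $G$ on the cell $\mathsf A\times[j,j+2]$, $j\in\mathbb Z_+$. The $\Xi_j$ have a common law by (4), with Gaussian tails by Fernique's theorem. Hence

$$\text{the maximum of any }k\ge2\text{ variables with this law is }O_P(\sqrt{\ln k}).\tag{5}$$

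### 5.3 Gaussian approximation of the likelihood

Put $L=\ln n$, $q=\sqrt{2\ln L}$ and $k_n=\lceil L^2\rceil$.

**Lemma 6.** *For each $n$, let $(\varphi_v)$ be a family of functions indexed by a subset of $[-n,n]^4$. Suppose that, for some $B_n\ge1/n$,*

$$|\varphi_v(\mathbf y)|\le B_n(1+y_0),\qquad|\varphi_v(\mathbf y)-\varphi_{v'}(\mathbf y')|\le n^C(1+|\mathbf y|+|\mathbf y'|)^C\big(|v-v'|+|\mathbf y-\mathbf y'|\big).$$

*Then w.h.p., for all $v$,*

$$\Big|\sum_{k=1}^n\big(\varphi_v(\mathbf Y_k)-\mathbb E\varphi_v(\mathbf Y_0)\big)\Big|\le L^5\big(\sqrt n\,\|\varphi_v\|+B_n\big).$$

*Proof.* Let $\mathbf y^\circ$ have coordinates $(y_j\wedge\lfloor L\rfloor)\mathbf 1\{j<k_n\}$. Every moment of $|\mathbf Y_0-\mathbf Y_0^\circ|$ decays faster than any power of $n$. Replace $\mathbf Y_k$ by $\mathbf Y_k^\circ$, and $v$ by the nearest point of a fine enough net of polynomial cardinality. This changes the centered sum and $\sqrt n\|\varphi_v\|$ by $o_P(1/n)$, uniformly in $v$.

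In each residue class modulo $k_n$, the summands are now i.i.d. and bounded by $CB_nL$. By Bernstein's inequality and a union bound, w.h.p. all the centered sums are at most $C(\sqrt{nk_nL}\,\|\varphi_v\|+k_nB_nL^2)$ in absolute value. ∎

In each application below, the Lipschitz condition follows directly from the formulas for $m^\theta$ and $f_p$, the latter being used only for $t=O(L)$.

We introduce the local parameters

$$u=\sqrt{n/\lambda}\,(\tau-\lambda),\qquad\rho=\sqrt{n/\lambda}\,\|\tau-m^\theta\|.$$

If $d(\theta)=be^{-\alpha t}$ with $t\ge0$, Lemma 5(i) gives

$$\ln\rho=L/2-(\alpha+\lambda/2)t+\ln\big(b\,\sigma(p)/\sqrt\lambda\big).\tag{6}$$

Define the strip

$$\mathsf S_n=\{p\in\mathsf A\times\mathbb R_+:|(\alpha+\lambda/2)t-L/2|\le8\ln L\}.$$

Let $\Theta_n$ be the set of parameters with $d(\theta)=be^{-\alpha t}$ and $(u,p,b)\in[-L^7,L^7]\times\mathsf S_n\times[\underline b,\bar b]$. By (A-2), $\Theta_n\subset\Theta$ for large $n$. Finally, set

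$$\ell_n^0=\sum_{k=1}^n\ln\mathcal P(\lambda;Y_k),\qquad N_n=\sum_{k=1}^n\frac{Y_k-\lambda}{\sqrt{n\lambda}},\qquad G_n(p)=-\sum_{k=1}^n\frac{Y_k-\lambda}{\sqrt{n\lambda}}f_p(\mathbf Y_{k-1}).$$

**Lemma 7.** *We have $\sup_{\Theta\setminus\Theta_n}(\ell_n-\ell_n^0)^+=O_P(1)$. Uniformly on $\Theta_n$,*

$$\ell_n(\theta)-\ell_n^0=uN_n-\frac{u^2}2+\rho G_n(p)-\frac{\rho^2}2+R_x(a,b)+O_P(n^{-c}).\tag{7}$$

*Proof.* With $\varepsilon=m^\theta/\lambda-1$ and $\varepsilon_k=\varepsilon(\mathbf Y_{k-1})$, we have

$$\bar\ell_n(\theta)-\ell_n^0=\sum_{k=1}^n\big(Y_k\ln(1+\varepsilon_k)-\lambda\varepsilon_k\big).$$

Each summand has mean at most $-c\|\varepsilon\|^2$ and $L^2$ norm at most $C\|\varepsilon\|$. By Lemma 6 with $B_n=C$, w.h.p. the sum is negative whenever $\sqrt n\|\varepsilon\|\ge L^6$. Since $m^\theta=\tau$ on the fixed event $\{y_0\ge\bar\tau/\underline b\}$, we have $|\tau-\lambda|\le C\|\varepsilon\|$. So the remaining parameters satisfy $|u|\vee\rho\le L^7$.

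Consider the set $\{\theta\in\Theta:|u|\vee\rho\le L^9\}$, which contains these parameters and $\Theta_n$. For fixed $(a,b)$, $\rho$ is non-decreasing in $d$. Thus (6) shows that on this set either $d\le0$, or $d=be^{-\alpha t}$ with $t\ge cL$. Therefore $|\varepsilon|$ and $\tau-m^\theta$ are bounded by $n^{-c}$. Lemma 5(iv) and the Cauchy–Schwarz inequality give $\mathbb E[\tau-m_1^\theta]\le n^{-c}\|\tau-m^\theta\|$. Hence

$$n\lambda\|\varepsilon\|^2=u^2+\rho^2+O(n^{-c}).$$

The variables $Y_k(\ln(1+\varepsilon_k)-\varepsilon_k)$ have mean $-\frac\lambda2\|\varepsilon\|^2(1+O(n^{-c}))$ and $L^2$ norm $O(n^{-c}\|\varepsilon\|)$. Applying Lemma 6 to them, with $B_n=n^{-c}$, we get uniformly

$$\bar\ell_n(\theta)-\ell_n^0=uN_n-\frac{u^2}2+T_n(\theta)-\frac{\rho^2}2+O_P(n^{-c}),\qquad T_n(\theta)=-\frac1\lambda\sum_{k=1}^n(Y_k-\lambda)(\tau-m_k^\theta).$$

On $\Theta_n$ we have $T_n(\theta)=\rho G_n(p)$, and Lemma 4(i) gives (7).

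If $|u|\vee\rho\le L^7$ and $\theta\notin\Theta_n$, then $\rho\le L^{-7}$ by (6). For these parameters, Lemma 6 gives $|T_n(\theta)|\le CL^5(\rho+n^{-c})=o(1)$ w.h.p. Since $uN_n-u^2/2\le N_n^2/2$ and $\sup_\Theta|\ell_n-\bar\ell_n|=O_P(1)$, the first assertion follows. ∎

We next use Yurinskii's coupling [22, Chapter 10, Theorem 10]. Let $\mathbf s_i$ be finitely many independent centered vectors in $\mathbb R^k$, let $\delta>0$, and put $\vartheta=k\delta^{-3}\sum_i\mathbb E|\mathbf s_i|^3$, where $|\cdot|$ is here the Euclidean norm. On an enlarged space, there is a centered Gaussian vector $\mathbf g$, with the covariance of $\sum_i\mathbf s_i$, such that

$$\mathbb P\Big(\Big|\sum_i\mathbf s_i-\mathbf g\Big|>3\delta\Big)\le C\vartheta\,(1+|\ln\vartheta|/k),$$

where $C$ is universal.

**Lemma 8.** *For each $n$, the process $W$ can be constructed independently of $Y_{1:k_n}$ in such a way that $\sup_{\mathsf S_n}|G_n-G|=O_P(L^{-3})$.*

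*Proof.* On $\mathsf S_n$ we have $0\le f_p\le Ce^{\lambda t/2}\le n^{1/2-c}$. By Lemma 6, with $v=(p,p')$, and Lemma 5(ii), w.h.p.

$$|G_n(p)-G_n(p')|\le CL^5(|p-p'|+n^{-c})\quad\text{for all }p,p'\in\mathsf S_n.$$

In view of (5), it suffices to couple the two fields on an $L^{-8}$-net $\mathsf N$ of $\mathsf S_n$, with at most $L^{18}$ points.

Let $f_p^\flat(\mathbf y)=f_p(y_0,\dots,y_{k_n-1},0,\dots)$. Then $\sup_{\mathsf S_n}\|f_p-f_p^\flat\|$ decays faster than any power of $n$. Cut $\{1,\dots,n\}$ into alternating short and long stretches, of lengths $2k_n$ and $\lceil L^{30}\rceil$. The first stretch is short and the last may be incomplete. Let $\mathbf s_i\in\mathbb R^{\mathsf N}$ be the contribution of the $i$-th long stretch to $G_n$, with $f^\flat_p$ in place of $f_p$.

The $\mathbf s_i$ are centered, and $Y_{1:k_n},\mathbf s_1,\mathbf s_2,\dots$ are independent. Martingale differences are orthogonal, so

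$$\mathbb E\sum_{p\in\mathsf N}\Big(G_n(p)-\sum_i\mathbf s_i(p)\Big)^2\le CL^{18}L^{-28}.$$

For the same reason, $\sum_i\mathbf s_i$ has the covariance of $\mathbf g=(\sqrt{n'/n}\,W(f_p^\flat))_{p\in\mathsf N}$, where $n'=n(1-O(L^{-28}))$ is the total length of the long stretches. This vector is within $O_P(L^{-5})$ of $(G(p))_{p\in\mathsf N}$.

Since $\mathbb E[f_p^\flat(\mathbf Y_0)^3]\le Cn^{1/2-c}$, we have $\sum_i\mathbb E|\mathbf s_i|^3\le L^Cn^{-c}$. Apply the coupling with $\delta=L^{-3}$. Draw $\mathbf g$ given $\sum_i\mathbf s_i$, and then $W$ given $\mathbf g$, with auxiliary randomness. This keeps $W$ independent of $Y_{1:k_n}$. ∎

### 5.4 High excursions along the strip

The central curve of $\mathsf S_n$ is $\alpha_n(t)=L/(2t)-\lambda/2$, for $t$ in $J_n=\{t>0:\alpha_n(t)\in\mathsf A\}$. On $J_n$, $t$ is of order $L$ and $\alpha_n'=O(1/L)$. Let $\phi_t$ and $\chi_t$ be the values of $f_p$ and $\partial_\alpha f_p$ at $p=(\alpha_n(t),t)$, and put

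$$\xi(t)=W(\phi_t),\qquad D(t)=W(\chi_t),\qquad\mu(t)=\|\dot\phi_t\|.$$

Then $\dot\phi_t=\partial_tf_p+O(1/L)$. Since $\|f_p\|=1$, both $\dot\phi_t$ and $\chi_t$ are orthogonal to $\phi_t$. Let $\bar\Phi$ be the standard normal tail function. Rice's formula for the mean number of upcrossings [4, Chapter 3] gives, for an interval $I\subset J_n$,

$$\mathbb P\Big(\sup_I\xi>v\Big)\le\bar\Phi(v)+\frac{e^{-v^2/2}}{2\pi}\int_I\mu.\tag{8}$$

For a closed interval $I\subset J_n$, let $\xi_I^*=\max_I\xi$. We attach to $I$ a sign, which will decide the value of $\hat b_n$. Set $\epsilon_I=\pm1$ if $\pm D(t)\ge q^{-1/2}$ for all $t\in I$ with $\xi(t)\ge\xi_I^*-q^{-2}$. Set $\epsilon_I=0$ otherwise.

**Lemma 9.** *Fix $z\in\mathbb R$ and let $v=q+z/q$. Uniformly over closed intervals $I\subset J_n$ of length $q^6$, and for each of the two signs,*

$$\mathbb P(\xi_I^*>v,\ \epsilon_I=\pm1)\sim\frac{e^{-z}}{4\pi L}\int_I\mu,\qquad\mathbb P(\xi_I^*>v,\ \epsilon_I=0)=o(q^6/L).$$

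*Proof.* We have $e^{-v^2/2}\sim e^{-z}/L$ and $c\le\mu\le C$. By (8), it is therefore enough to prove the lower bound for each sign. We use the sojourn time $\mathcal T=\int_I\mathbf 1\{\xi>v\}$, in the manner of [5, 1]. Fubini's theorem gives

$$\mathbb P(\xi_I^*>v,\ \epsilon_I=\pm1)=\bar\Phi(v)\int_I\mathbb E\big[\mathcal T^{-1}\mathbf 1\{\epsilon_I=\pm1\}\,\big|\,\xi(s)>v\big]\,\mathrm ds.\tag{9}$$

Take any sequence of intervals $I$, and of points $s$ with $[s-1,s+1]\subset I$. Decompose

$$\xi(t)=\xi(s)\langle\phi_t,\phi_s\rangle+\xi^\perp(t),\qquad D(t)=\xi(s)\langle\chi_t,\phi_s-\phi_t\rangle+D^\perp(t).$$

The pair $(\xi^\perp,D^\perp)$ is independent of $\xi(s)$, so conditioning on $\xi(s)>v$ does not change its law. By (5), $\sup_I|\xi^\perp|=O_P(\sqrt{\ln q})$, and $\dot\xi^\perp$ and $D^\perp$ have tight Hölder norms on $[s-1,s+1]$. At the point $s$,

$$\xi^\perp(s)=0,\qquad\dot\xi^\perp(s)=\mu(s)\eta,\qquad D^\perp(s)=\varsigma\eta+\zeta,\qquad\text{with }\varsigma=\langle\chi_s,\dot\phi_s\rangle/\mu(s).$$

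Here $\eta$ is standard normal and $\zeta$ is an independent centered normal variable, whose variance lies in $[c,C]$ by Lemma 5(ii)–(iii). Under the conditioning, $\mathcal E=q(\xi(s)-v)$ is independent of $(\eta,\zeta)$ and converges in law to a standard exponential variable. The estimates below are under this conditioning.

By Lemma 5(v) and $\alpha_n'=O(1/L)$, we have $1-\langle\phi_t,\phi_s\rangle\ge c(1\wedge|t-s|)^2$ on $I$. Thus

$$q(\xi(t)-v)\le\mathcal E-cq^2(1\wedge|t-s|)^2+q|\xi^\perp(t)|.$$

It follows that all $t\in I$ with $q(\xi(t)-v)\ge-1$ lie within $O_P(1/q)$ of $s$. For $t=s+y/(q\mu(s))$, we have, uniformly for bounded $y$,

$$q(\xi(t)-v)=\mathcal E+\eta y-y^2/2+o_P(1),\qquad D(t)=\zeta+\varsigma(\eta-y)+o_P(1).$$

The first expansion gives $q\mu(s)\mathcal T=2\sqrt{2\mathcal E+\eta^2}+o_P(1)$. It also shows that $y=\eta+o_P(1)$, uniformly over the points where $\xi(t)\ge\xi^*_I-q^{-2}$. By the second expansion, $\epsilon_I=\operatorname{sign}\zeta$ w.h.p.

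The limit law of $2\mathcal E+\eta^2$ is chi-square with three degrees of freedom, whose moment of order $-1/2$ is $\sqrt{2/\pi}$. By Fatou's lemma, the integrand in (9) is at least $q\mu(s)\big(\frac14\sqrt{2/\pi}-o(1)\big)$. This bound is uniform because the sequence $(I,s)$ was arbitrary. We conclude with $q\bar\Phi(v)\sim e^{-z}/(L\sqrt{2\pi})$. ∎

### 5.5 Proof of Theorem 2

**Step 1. Independent blocks.** Cut $J_n$ into closed blocks $I_i=[t_i,t_i+q^6]$, separated by gaps of length $q^4$. Start with such a gap, and end with a gap of length between $q^4$ and $2q^4+q^6$.

Let $\mathsf H_i\subset\mathsf H$ consist of the functions which vanish outside $\{t_i<\nu\le t_i+q^6+q^4\}$. These subspaces are orthogonal. Let $W_i$ coincide with $W$ on $\mathsf H_i$, and with a new independent isonormal process on $\mathsf H_i^\perp$. The $W_i$ are independent isonormal processes, jointly independent of $Y_{1:k_n}$.

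For $t\in I_i$, Lemma 5(iv) bounds the variance of $W(f_p)-W_i(f_p)$ by $Ce^{-\lambda q^4}$, which decays faster than any power of $L$. Using an $L^{-4}$-net and (5), we get

$$\max_i\ \sup_{p\in\mathsf A\times I_i}|W(f_p)-W_i(f_p)|=O_P(L^{-3}).$$

From now on we define $G$, $\xi$ and $D$ by means of $W_i$ when $t\in I_i$. The bound of Lemma 8 remains valid.

**Step 2. A Poisson limit.** Put $a_i=e^{-\alpha_n(t_i)}$, $z_i=q(\xi^*_{I_i}-q)$ and $\epsilon_i=\epsilon_{I_i}$. Lemma 5 gives $\int_{I_i}\mu\sim q^6\mathcal L(a_i)$, uniformly in $i$. Along the central curve, $t=L/(\lambda-2\ln a)$, so that

$$\frac{\mathcal L(a)}{2\pi L}\,\mathrm dt=w(a)\,\mathrm da.$$

By Lemma 9 and the Poisson limit theorem for independent rare events, the point process $\{(a_i,z_i,\epsilon_i)\}$ converges on $[\underline a,\bar a]\times(-\infty,\infty]\times\{-1,0,1\}$ to a Poisson process with intensity

$$w(a)\,\mathrm da\otimes e^{-z}\,\mathrm dz\otimes\tfrac12(\delta_{-1}+\delta_1).$$

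Since $k_n\to\infty$, the convergence holds jointly with $Y$, and the limit is independent of $Y$.

The function $\bar R_x$ is continuous and a.s. determined by finitely many observations. Given $Y$, the shift $z\mapsto z+\bar R_x(a)$ turns the limit into a Poisson process of the same form, with $we^{\bar R_x}$ in place of $w$. Let $i_*$ maximize $z_i+\bar R_x(a_i)$. The continuous mapping theorem gives

$$\big(Y,\ a_{i_*},\ z_{i_*}+\bar R_x(a_{i_*}),\ \epsilon_{i_*}\big)\Rightarrow(Y,A,\Gamma,\epsilon),\tag{10}$$

where $\epsilon$ is an independent fair sign. Moreover, the difference between the two largest values of $z_i+\bar R_x(a_i)$ converges in law to a positive variable.

**Step 3. The Gaussian criterion.** For $(p,b)\in\mathsf S_n\times[\underline b,\bar b]$, with $\rho$ given by (6), let

$$Q(p,b)=\rho G(p)-\rho^2/2+R_x(a,b),\qquad Q^*=\sup Q.$$

If $p\in\mathsf S_n$ and $t\in J_n$, then $|\alpha-\alpha_n(t)|\le4q^2/t$. By (5), $G(p)=\xi(t)+O_P(q^3/L)$ and $G(p)=O_P(q)$, uniformly. Since $R_x$ is Lipschitz, uniformly in $i$ and $t\in I_i$,

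$$Q(p,b)\le\tfrac12(\xi(t)^+)^2-\tfrac12(\rho-G(p)^+)^2+\bar R_x(a_i)+O_P(q^6/L).\tag{11}$$

Conversely, the blocks are at distance at least $q^4$ from the ends of $J_n$. So for $t$ in a block, the whole segment $|\alpha-\alpha_n(t)|\le4q^2/t$ lies in $\mathsf A$. By (6), $\rho$ takes every value in $[L^{-7},L^7]$ on this segment, whatever $b$ is. Choose $t$ to maximize $\xi$ on $I_{i_*}$, then $b$ to maximize $R_x(a_{i_*},\cdot)$, and then $\alpha$ so that $\rho=\xi(t)$. This yields

$$Q^*\ge\tfrac12(\xi^*_{I_{i_*}})^2+\bar R_x(a_{i_*})-O_P(q^6/L)=\ln L+z_{i_*}+\bar R_x(a_{i_*})+o_P(1).\tag{12}$$

The part of $\mathsf S_n$ outside the blocks does not compete. There are $O(L/q^6)$ gaps, of total length $O(L/q^2)$. By (8), for each fixed $z$, w.h.p. $\xi\le q+z/q$ on all of them. The points of $\mathsf S_n$ with $t\notin J_n$ are covered by $O(q^2)$ cells, on which $G=o_P(q)$ by (5). Thus the supremum of $Q-\ln L$ outside the blocks tends to $-\infty$ in probability. With (11), this gives

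$$Q^*=\ln L+z_{i_*}+\bar R_x(a_{i_*})+o_P(1).\tag{13}$$

**Step 4. Proof of (i) and (ii).** On $\{\rho\le L\}$, Lemma 8 allows us to replace $G_n$ by $G$ in (7), at a cost $O_P(L^{-2})$. On $\{\rho>L\}$, both $\rho G_n-\rho^2/2$ and $\rho G-\rho^2/2$ are negative w.h.p. As $Q^*\to\infty$ in probability, Lemma 7 shows that $\hat\theta_{x,n}\in\Theta_n$ w.h.p. Denote its coordinates by $\hat u$, $\hat p=(\hat\alpha,\hat t)$, $\hat b_n$ and $\hat\rho$. Since $u$ and $(p,b)$ vary separately in $\Theta_n$,

$$\tfrac12(\hat u-N_n)^2+Q^*-Q(\hat p,\hat b_n)=O_P(L^{-2}),\tag{14}$$

and $\max_\Theta\ell_n=\ell_n^0+N_n^2/2+Q^*+o_P(1)$. The maximum of the i.i.d. log-likelihood is $\ell_n^0+N_n^2/2+o_P(1)$. Hence $\Lambda_n=Q^*+o_P(1)$.

By (14), Step 3 and the last assertion of Step 2, w.h.p. $\hat t\in I_{i_*}$. So $\hat a_n=a_{i_*}+o_P(1)$, and (i) follows from (10) and (13).

The claim on $\hat\tau_n$ is contained in (14). Comparing (11), (12) and (14), we also find

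$$\xi(\hat t)\ge\xi^*_{I_{i_*}}-O_P(q^5/L),\qquad\hat\rho=q+o_P(1).\tag{15}$$

By (6), w.h.p.

$$\big|(\hat\alpha+\lambda/2)\hat t-\tfrac12\ln(n/q^2)\big|\le C.\tag{16}$$

Since $\kappa(\hat a_n)=\hat\alpha/(2\hat\alpha+\lambda)$, the quantity $d(\hat\theta_{x,n})=\hat b_ne^{-\hat\alpha\hat t}$ lies between two constant multiples of $(q^2/n)^{\kappa(\hat a_n)}$.

The function $d$ is Lipschitz on $\Theta$ and non-positive on $\Theta_\star$, and the point $(\lambda(1-\hat a_n),\hat a_n,\hat b_n,\lambda)$ belongs to $\Theta_\star$. Therefore

$$c\,d(\hat\theta_{x,n})\le\Delta(\hat\theta_{x,n},\Theta_\star)\le C\big(d(\hat\theta_{x,n})+|\hat\tau_n-\lambda|\big).$$

The last term is $O_P(n^{-1/2})$, which is negligible because $\max\kappa<1/2$. This proves (ii).

**Step 5. Proof of (iii).** Here $R_x$ does not depend on $b$: it is zero if $x\ge\lambda$, and is given by Example 3 otherwise. Fix $\delta>0$, and consider the event $\{\epsilon_{i_*}=1,\ \hat b_n\le\bar be^{-2\delta}\}$.

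Keep $\hat t$ and $\hat\rho$ fixed, and increase $\hat\alpha$ by $\delta/\hat t$. By (6), this amounts to multiplying $\hat b_n$ by $e^{\delta+O(1/L)}$, which keeps it in $[\underline b,\bar b]$. By (16), the new point $p$ is still in $\mathsf S_n$.

By (15) and the definition of $\epsilon_{i_*}$, we have $D(\hat t)\ge q^{-1/2}$, except on an event of vanishing probability. By (5), along the displacement,

$$\partial_\alpha G=D(\hat t)+O_P\big(q\,(q^2/L)^{\gamma/2}\big).$$

So $Q$ increases by at least

$$\frac\delta{\hat t}\Big(\tfrac12\hat\rho\,q^{-1/2}-O_P(1)\Big),$$

where the $O_P(1)$ term is the Lipschitz constant of $R_x$. This gain is of order $q^{1/2}/L$, whereas (14) allows only $O_P(L^{-2})$. The event considered therefore has vanishing probability.

Decreasing $\hat\alpha$ instead shows the same for $\{\epsilon_{i_*}=-1,\ \hat b_n\ge\underline be^{2\delta}\}$. Thus

$$\hat b_n=\bar b\,\mathbf 1\{\epsilon_{i_*}=1\}+\underline b\,\mathbf 1\{\epsilon_{i_*}=-1\}+o_P(1).$$

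Assertion (iii) now follows from (10), (ii) and $\hat\omega_n=(1-\hat a_n)(\hat\tau_n-d(\hat\theta_{x,n}))$. ∎

## References

1. D. Aldous. *Probability Approximations via the Poisson Clumping Heuristic*. Springer, 1989.
2. D. W. K. Andrews. Testing when a parameter is on the boundary of the maintained hypothesis. *Econometrica* 69, 2001.
3. D. W. K. Andrews and X. Cheng. Estimation and inference with weak, semi-strong, and strong identification. *Econometrica* 80, 2012.
4. J.-M. Azaïs and M. Wschebor. *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.
5. S. M. Berman. *Sojourns and Extremes of Stochastic Processes*. Wadsworth & Brooks/Cole, 1992.
6. K. S. Chan and R. S. Tsay. Limiting properties of the least squares estimator of a continuous threshold autoregressive model. *Biometrika* 85, 1998.
7. D. Dacunha-Castelle and E. Gassiat. Testing the order of a model using locally conic parametrization: population mixtures and stationary ARMA processes. *Ann. Statist.* 27, 1999.
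8. R. Douc, P. Doukhan and E. Moulines. Ergodicity of observation-driven time series models and consistency of the maximum likelihood estimator. *Stochastic Process. Appl.* 123, 2013.
9. R. Douc, F. Roueff and T. Sim. Handy sufficient conditions for the convergence of the maximum likelihood estimator in observation-driven models. arXiv:1506.01831, 2015.
10. R. Douc, F. Roueff and T. Sim. The maximizing set of the asymptotic normalized log-likelihood for partially observed Markov chains. *Ann. Appl. Probab.* 26, 2016.
11. R. Douc, F. Roueff and T. Sim. Necessary and sufficient conditions for the identifiability of observation-driven models. *J. Time Series Anal.* 42, 2021.
12. K. O. Ekvall, O. Hössjer, M. Bottai and J. M. P. Albin. Asymptotics for likelihood ratio tests of boundary points with singular information and unidentifiable nuisance parameters. arXiv:2605.08471, 2026.
13. K. Fokianos, A. Rahbek and D. Tjøstheim. Poisson autoregression. *J. Amer. Statist. Assoc.* 104, 2009.
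14. K. Fukumizu. Likelihood ratio of unidentifiable models and multilayer neural networks. *Ann. Statist.* 31, 2003.
15. E. Gassiat and C. Keribin. The likelihood ratio test for the number of components in a mixture with Markov regime. *ESAIM Probab. Stat.* 4, 2000.
16. E. J. Hannan. Testing for autocorrelation and Akaike's criterion. *J. Appl. Probab.* 19A, 1982.
17. J. A. Hartigan. A failure of likelihood asymptotics for normal mixtures. In *Proc. Berkeley Conference in Honor of J. Neyman and J. Kiefer*, vol. II, 1985.
18. B. G. Leroux. Maximum-likelihood estimation for hidden Markov models. *Stochastic Process. Appl.* 40, 1992.
19. X. Liu and Y. Shao. Asymptotics for likelihood ratio tests under loss of identifiability. *Ann. Statist.* 31, 2003.
20. X. Liu and Y. Shao. Asymptotics for the likelihood ratio test in a two-component normal mixture model. *J. Statist. Plann. Inference* 123, 2004.
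21. J. Noh and S. Lee. On the identifiability conditions in some nonlinear time series models. arXiv:1312.7375, 2013.
22. D. Pollard. *A User's Guide to Measure Theoretic Probability*. Cambridge University Press, 2002.
23. R. Redner. Note on the consistency of the maximum likelihood estimate for nonidentifiable distributions. *Ann. Statist.* 9, 1981.
24. S. Veres. Asymptotic distributions of likelihood ratios for overparametrized ARMA processes. *J. Time Series Anal.* 8, 1987.
25. C. Wang, H. Liu, J.-F. Yao, R. A. Davis and W. K. Li. Self-excited threshold Poisson autoregression. *J. Amer. Statist. Assoc.* 109, 2014.
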